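\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Statistical Compressed Sensing from Random Samples\\ Below the Coupon Collector Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Statistical compressed sensing (SCS) is studied for the simplest sensing operator, evaluation at independent uniform points. For signals modeled in the Fourier basis, the general theory of this operator requires on the order of $k\log k$ samples to match the best $k$-term approximation error. The logarithm is necessary for the sampling matrix to be well conditioned, and on some finite grids even for it to be injective. It is shown here that on the torus the logarithm is not necessary for accurate reconstruction. For every set of $k$ frequencies, in every dimension, $M=\mathcal{O}(k(\log\log k)^3)$ samples bound any fixed inverse moment of the spectrum of the sampling matrix by a constant, with polynomially small failure probability. Outside this failure event, every stationary Gaussian signal is reconstructed by linear filtering with a mean square error at most $1+\mathcal{O}(k/M)$ times the best $k$-term linear approximation error, as with dense Gaussian matrices. Nothing is assumed on the decay or the shape of the spectrum. The bound extends to arbitrary deterministic signals and, with a constant factor and a piecewise linear decoder, to Gaussian mixture models (GMMs) with polynomially many stationary components.
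\end{abstract}

\section{Introduction}

In compressed sensing, a signal $x$ of dimension $N$ is observed through $M\ll N$ linear measurements chosen without regard to the signal, and is then estimated by a decoder. In the statistical formulation of Yu and Sapiro~\cite{YS}, the signal follows a distribution, and the goal is \textit{instance optimality in expectation}: an average error within a constant factor of the best $k$-term linear approximation error $\sigma_k^2$. For Gaussian signals and dense Gaussian sensing matrices, $\mathcal{O}(k)$ measurements and a linear decoder achieve this. The factor $1+k/(M-k-1)$ for the mean square error (MSE) follows from the proof of~\cite[Theorem~10.5]{HMT}.

The best whole-image reconstructions in~\cite{YS}, however, come from random subsampling, which reads the signal at $M$ random positions. The simulations there indicate that for signals modeled in a frequency basis, subsampling is almost as accurate as Gaussian sensing. The random matrix analysis in~\cite{YS} does not cover this operator.

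The available theory predicts a loss. For an arbitrary set of $k$ frequencies, independent uniform samples are known to be stable when $M$ is of order $k\log k$~\cite{CRT,GPR,CDL}, and the same logarithm appears in universal sampling of signals with a prescribed spectrum~\cite{AKMMVZ}. It is usually explained by the coupon collector problem, see the surveys~\cite{KU,SU}. The logarithm has been removed by adapting the points to the approximation space~\cite{CP,CD,ChD}, and by replacing independent points with structured ones~\cite{Kap}. For independent points it has been removed under additional assumptions, such as polynomial decay of the spectrum~\cite{Kr} or Sobolev smoothness~\cite{KS}. Random Vandermonde theory~\cite{TW} treats consecutive frequencies. To our knowledge, no bound $M=o(k\log k)$ was known for independent points and arbitrary spectra.

The present paper proves such a bound. Put $\ell_k=\log\log(k+16)$. For every stationary Gaussian signal on the torus $\T^d$, every $b\geq1$, and $M\geq Cb\,k\,\ell_k^3$ independent uniform samples $y$, the optimal linear decoder $\Delta$ satisfies
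\begin{equation}
\label{eqn:main}
E\big[\|x-\Delta y\|^2\,\one_{\cE}\big]\leq\Big(1+\frac{Ck}{M}\Big)\sigma_k^2,\qquad \Pr(\cE)\geq1-k^{-b}.
\end{equation}
Here $C$ is an absolute constant, and the event $\cE$ can be checked from the sampling positions. The oversampling factor $\log k$ is thus replaced by $(\log\log k)^3$. Whether it can be replaced by a constant is not settled here.

Section~\ref{sec:single} proves~\eqref{eqn:main}. With fewer than $k\log k$ samples there may be \textit{holes}, regions where the signal is poorly determined, and the restricted isometry arguments of~\cite{YS} fail. For arbitrary frequencies the holes have no simple geometry. They are controlled by combining a localized uncertainty principle, derived from the Tur\'an--Nazarov inequality~\cite{Naz}, with a large deviation bound on their local volume. A small batch of new samples then reduces the fraction of poorly determined directions from $\delta$ to $\delta^{21/20}$, so that $\mathcal{O}(\log\log k)$ batches suffice.

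Section~\ref{sec:gmm} extends the bound to GMMs, where the component that generated the signal is unknown and has to be selected from the samples.

\section{Performance Bounds for a Single Stationary Model}
\label{sec:single}

Let $\T^d=(\mathbb{R}/\Z)^d$ carry its uniform probability measure $|\cdot|$, let $\|x\|$ be the corresponding $L^2$ norm, and let $e_\xi(t)=e^{2\pi i\xi\cdot t}$. Signals have the form $x=\sum_{\xi\in\Omega}a_\xi e_\xi$, where $\Omega\subset\Z^d$ is any set of $N$ frequencies. A signal is \textit{stationary Gaussian} if the real and imaginary parts of $a$ are centered and jointly Gaussian, and $E[aa^*]=\Sigma=\mathrm{diag}(\lambda_\xi)$. Real-valued signals are included. Then $\sigma_k^2$ is the sum of all but the $k$ largest variances $\lambda_\xi$. We assume $k\geq2$, and also $N\geq2k$, since frequencies of zero variance can be added.

The points $t_1,\dots,t_M$ are independent and uniform, and independent of $x$. The measurements are $y=(x(t_m))_m=\Phi a$, with $\Phi=(e_\xi(t_m))_{m,\xi}$. For a \textit{band} $\Lambda$, that is, a finite set of frequencies, let $\Phi_\Lambda$ be the matrix with columns indexed by $\Lambda$, and let
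\[
G_\Lambda=M^{-1}\Phi_\Lambda^*\Phi_\Lambda .
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Constants written $C_r$ or $C_b$ depend only on $r$ or $b$.

\subsection{Degenerate Gaussians}

If the variances vanish outside a band $\Lambda$ of size $k$, then $\sigma_k=0$, and exact reconstruction is required. On the torus $G_\Lambda$ is almost surely invertible for $M\geq k$, because a $k\times k$ minor of $\Phi_\Lambda$ is a nonzero trigonometric polynomial in the points. Two standard examples show what a stable version of this fact has to overcome.

First, replace the circle by the grid $N^{-1}\Z/\Z$, where $k$ divides $N$, and take $\Lambda=\{jN/k:0\leq j<k\}$. The signals are all sequences of period $k$. They are determined only once every residue class modulo $k$ has been sampled, which takes $(1+o(1))k\log k$ samples. A proof of~\eqref{eqn:main} must therefore use more than the orthogonality and boundedness of the $e_\xi$.

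Second, take $\Lambda=\{1,\dots,k\}$ on the circle. The largest gap between samples has length about $(\log M)/M$. If $M=o(k\log k)$, this is much larger than $1/k$, and a polynomial concentrated in the gap is barely seen by the samples. The smallest eigenvalue of $G_\Lambda$ then tends to zero, so it cannot be the quantity to bound.

\subsection{Optimal Decoder}

For fixed sampling positions, the linear decoder with the smallest MSE is
\[
\Delta y=\sum_{\xi\in\Omega}\big(\Sigma\Phi^*(\Phi\Sigma\Phi^*)^{\dagger}y\big)_\xi\,e_\xi ,
\]
which is the decoder of~\cite{YS}. Its MSE is in particular at most that of the least squares decoder
\[
\Delta_\Lambda y=\sum_{\xi\in\Lambda}\big(M^{-1}G_\Lambda^{-1}\Phi_\Lambda^*y\big)_\xi\,e_\xi ,
\]
for any band on which $G_\Lambda$ is invertible. It is thus enough to analyze $\Delta_\Lambda$.

\subsection{Performance Bounds}

\subsubsection{From Trace Stability to Instance Optimality}

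The following property takes the place of the restricted isometry property. It allows a few eigenvalues to be small.

\begin{definition}
$\Phi$ is \textit{trace stable} on $\Lambda$, of order $r$ and with constant $C_0$, if $G_\Lambda$ is invertible and $\Tr G_\Lambda^{-r}\leq C_0|\Lambda|$.
\end{definition}

\begin{theorem}
\label{theo:opt}
Let $\Lambda_0\subset\Omega$ have $k$ elements, and put $\tau=\sum_{\xi\notin\Lambda_0}\lambda_\xi$. Let $\Lambda$ consist of $\Lambda_0$ and the $k$ frequencies of largest variance outside $\Lambda_0$. Let $M\geq k$, and let $\cE$ be the event that $\Phi$ is trace stable on $\Lambda$ of order $4$ with constant $C_0$. Then
\[
E\big[\|x-\Delta_\Lambda y\|^2\one_\cE\big]\leq\big(1+5\sqrt{C_0}\,k/M\big)\tau .
\]
\end{theorem}

\begin{proof}
Put $s(\nu)=M^{-1}\sum_me_\nu(t_m)$, $w_\xi=(s(\xi-\nu))_{\nu\in\Lambda}$ and $W=\sum_{\xi\notin\Lambda}\lambda_\xi w_\xi w_\xi^*$. The error in the coefficients on $\Lambda$ is $G_\Lambda^{-1}\sum_{\xi\notin\Lambda}a_\xi w_\xi$. On $\cE$, therefore,
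\begin{equation}
\label{eqn:ls}
E_x\|x-\Delta_\Lambda y\|^2\leq\tau+\Tr(G_\Lambda^{-2}W)\leq\tau+(2kC_0)^{1/2}(\Tr W^2)^{1/2}.
\end{equation}
Moreover,
\[
\Tr W^2=\sum_{\xi,\xi'\notin\Lambda}\lambda_\xi\lambda_{\xi'}\sum_{\nu,\nu'\in\Lambda}\overline{s(\xi-\nu)}\,s(\xi'-\nu)\,s(\xi-\nu')\,\overline{s(\xi'-\nu')}.
\]
Each of the four factors is an average of $M$ independent centered terms of modulus one. Only the terms whose four sample indices coincide, or form two pairs, contribute to the expectation of the product. This expectation is thus at most
\[
M^{-3}+M^{-2}\big(\one_{\xi=\xi'}+\one_{\nu=\nu'}+\one_{\xi+\xi'=\nu+\nu'}\big).
\]
Since $\lambda_\xi\leq\tau/k$ outside $\Lambda$, we have $\sum_{\xi\notin\Lambda}\lambda_\xi^2\leq\tau^2/k$. Hence
\[
E\Tr W^2\leq4k^2\tau^2/M^3+8k\tau^2/M^2\leq12k\tau^2/M^2 .
\]
Taking expectations in~\eqref{eqn:ls} completes the proof.
\end{proof}

\subsubsection{From Eigenvalue Counts to Trace Stability}

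The central result is that random samples are trace stable on every band.

\begin{theorem}
\label{theo:stable}
For every $r\geq1$ there is a constant $C_r$ with the following property. For every $d$, every $\Lambda\subset\Z^d$ with $|\Lambda|=k$, every $b\geq1$, and every $M\geq C_rb\,k\,\ell_k^3$,
\[
\Pr\big(\Tr G_\Lambda^{-r}\leq C_rk\big)\geq1-k^{-b}.
\]
\end{theorem}

The band $\Lambda$, of size $k$, is fixed until the end of the proof of Proposition~\ref{prop:count} below. Define the unit vectors $u_t=k^{-1/2}(\overline{e_\xi(t)})_{\xi\in\Lambda}$, and call $\mu(B)=k|B|$ the \textit{volume} of a measurable set $B\subset\T^d$. For such a set, and for a finite set of points $\omega$, put
\[
T_B=\int_Bu_tu_t^*\,d\mu(t),\qquad S=S(\omega)=\sum_{t\in\omega}u_tu_t^* .
\]
Then $T_{\T^d}=I$ and $\Tr T_B=\mu(B)$. If $p$ has coefficient vector $f\in\mathbb{C}^\Lambda$, then $f^*T_Bf=\int_B|p|^2dt$. For $Kk$ points, $S=KG_\Lambda$. We write $n_-(X,z)$ and $n_+(X,z)$ for the numbers of eigenvalues of $X$ strictly below and strictly above $z$.

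Theorem~\ref{theo:stable} will be deduced from the following weak bound, which is proved in Section~\ref{sec:random}.

\begin{prop}
\label{prop:count}
If $k$ exceeds an absolute constant, there is a positive integer $K\leq C\ell_k^3$ such that $Kk$ independent uniform points satisfy
\[
E\,n_-(S,z)\leq Ck\big(z^{1/63}+k^{-3}\big),\qquad\forall z>0 .
\]
\end{prop}

\begin{definition}
Given $\omega$ and $\eps\in(0,1]$, put $A=\eps(S+\eps I)^{-1}$ and $\alpha(t)=u_t^*Au_t$. The set of \textit{holes} of $\omega$ at level $\eta$ is $\{t:\alpha(t)>\eta\}$.
\end{definition}

The number $\alpha(t)\in(0,1]$ is the posterior variance at $t$ of a signal with flat spectrum on $\Lambda$ and unit variance, observed on $\omega$ in noise of variance $\eps$. Adding a point to $\omega$ subtracts a positive semidefinite matrix of rank one from $A$, so the holes can only shrink. For uniform points the law of the function $\alpha$ is translation invariant. Furthermore,
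\begin{equation}
\label{eqn:soft}
\tfrac12\,n_-(S,\eps)\leq\Tr A=\int\alpha\,d\mu\leq n_-(S,z)+k\eps/z,\qquad\forall z>0 .
\end{equation}

We use the trace form of the matrix Chernoff bound~\cite[Lemmas~3.4 and~5.8]{Tropp}. If $X$ is a sum of independent positive semidefinite matrices of norm at most $R$, then
\begin{equation}
\label{eqn:mgf}
E\Tr e^{\pm X/R}\leq\Tr\exp\big((e^{\pm1}-1)EX/R\big).
\end{equation}
In particular, for $Kk$ independent uniform points,
\begin{equation}
\label{eqn:chernoff}
E\,n_-(G_\Lambda,1/2)\leq ke^{-cK}.
\end{equation}
This is the source of the usual condition $K\gtrsim\log k$. The next lemma shows that new samples detect almost all the directions missed so far, except those concentrated on the holes.

\begin{lemma}
\label{lem:fresh}
Fix $\omega$ and $\eps,\eta,\theta\in(0,1]$, and let $B$ be the set of holes of $\omega$ at level $\eta$. Let $S'$ be formed from $k$ new independent uniform points. Then
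\[
E\,n_-(S+S',c\,\eps\theta\eta)\leq n_+(T_B,1-\theta)+2ke^{-c\theta/\eta}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the spectral subspace of $S$ for $[0,\eps]$. Let $\Pi_0$ consist of the vectors in $\Pi$ orthogonal to all eigenvectors of $T_B$ with eigenvalue above $1-\theta$. The projection onto $\Pi$ is at most $2A$. So for $t\notin B$, the projection of $u_t$ onto $\Pi_0$ has squared norm at most $2\eta$.

Let $X$ be the compression to $\Pi_0$ of the part of $S'$ contributed by points outside $B$. Then $EX$ is the compression of $I-T_B$, which is at least $\theta I$. By~\eqref{eqn:mgf},
\[
E\,n_-(X,\theta/2)\leq ke^{-c\theta/\eta},\qquad E\,n_+(S',3/\eta)\leq ke^{-1/\eta}.
\]
There are subspaces $\Pi_1\subset\Pi_0$ and $\Pi_2\subset\Pi^\perp$, of relative codimensions at most $n_-(X,\theta/2)$ and $n_+(S',3/\eta)$, on which the quadratic form of $S'$ is respectively at least $\theta/2$ and at most $3/\eta$. Take $f=f_1+f_2$ with $f_i\in\Pi_i$, and put $q=f^*(S+S')f$. Then
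\[
\eps\|f_2\|^2\leq q,\qquad\sqrt{\theta/2}\,\|f_1\|\leq\|S'^{1/2}f_1\|\leq\sqrt q+\sqrt{3/\eta}\,\|f_2\| .
\]
Hence $q\geq c\,\eps\theta\eta\|f\|^2$ on $\Pi_1\oplus\Pi_2$, and the min-max principle gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:stable}, given Proposition~\ref{prop:count}]
If $k$ is bounded in terms of $r$, the claim follows from~\eqref{eqn:chernoff}. We therefore assume that $k$ is large.

We first improve the exponent $1/63$. Put $s=\lceil20r\rceil$ and $n=506s$. For $1/k\leq\eps\leq1$, put $\eta=\eps^{1/252}$. Proposition~\ref{prop:count} and~\eqref{eqn:soft} with $z=\sqrt\eps$ give $E\alpha(t)\leq C\eta^2$ for $Kk$ points. Thus $t$ is a hole at level $\eta$ with probability at most $C\eta$. A hole of the union of $n$ independent such sets is a hole of each of them. The holes $B$ of the union therefore satisfy
\[
E\,n_+(T_B,1/2)\leq2E\mu(B)\leq2k(C\eta)^n .
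\]
Add $k$ more points, for a total of $K'k$ with $K'=nK+1$. Lemma~\ref{lem:fresh} with $\theta=1/2$ gives $E\,n_-(S,c\eta^{253})\leq C_rk\eta^n$. Consequently $E\,n_-(S,z)\leq C_rkz^{2s}$ for all $z\geq1/k$. For $G=S/K'$ it follows that
\begin{equation}
\label{eqn:tail}
E\,n_-(G,z)\leq C_rkz^s,\qquad\forall z\geq1/k .
\end{equation}
Indeed, for $z\leq K'^{-2}$ we have $K'z\leq\sqrt z$. For $K'^{-2}\leq z\leq1/2$ we use~\eqref{eqn:chernoff}, and for $z\geq1/2$ the bound is trivial.

Next put $z_0=k^{-1/(4r)}$ and $h(z)=\max(z,z_0)^{-r}$. By~\eqref{eqn:tail}, $G$ has an eigenvalue below $z_0$ with probability at most $C_rk^{-4}$, and
\[
E\Tr h(G)\leq k+\int_{z_0}^1rz^{-r-1}E\,n_-(G,z)\,dz\leq C_rk .
\]
The function $h$ is monotone with values in $[0,k^{1/4}]$. By interlacing, replacing one point changes $\Tr h(G)$ by at most $k^{1/4}$. The bounded differences inequality shows that $\Tr h(G)$ exceeds its mean by more than $k$ with probability at most $\exp(-2\sqrt k/K')$. Call a batch of $K'k$ points good if $\Tr G^{-r}\leq C_rk$. We have shown that a batch is good with probability at least $1-k^{-3}$.

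Finally, $M\geq2bK'k$ points contain $m=\lfloor M/(K'k)\rfloor\geq b$ disjoint batches. At least half of them are good, except with probability $2^mk^{-3m/2}\leq k^{-b}$. In that case $G_\Lambda$ is at least one quarter of the average of the matrices $G$ of the good batches. Since $X\mapsto\Tr X^{-r}$ is decreasing and convex, $\Tr G_\Lambda^{-r}\leq4^rC_rk$.
\end{proof}

\subsubsection{From Scattered Holes to Eigenvalue Counts}

Lemma~\ref{lem:fresh} leaves open how many polynomials can be concentrated on the holes. The trace bound $n_+(T_B,1/2)\leq2\mu(B)$ is of the right order on a finite grid. On the torus much more is true, because of the Tur\'an--Nazarov inequality~\cite{Naz}. There is an absolute constant $C_T\geq1$ such that every trigonometric polynomial $p$ with at most $n$ terms, and every set $D$ of positive measure, satisfy
\begin{equation}
\label{eqn:TN}
\sup_{\T^d}|p|\leq(C_T/|D|)^{n-1}\sup_D|p| .
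\end{equation}
Nazarov's statement is for $d=1$. For general $d$, restrict $p$ to the closed curve $s\mapsto t_0+s(1,P,\dots,P^{d-1})$, where $t_0$ maximizes $|p|$. These curves become equidistributed as the integer $P$ tends to infinity. For $z>\sup_D|p|$, the open set $\{|p|<z\}$ thus occupies at least a fraction $|D|-o(1)$ of the curve, and~\eqref{eqn:TN} follows.

The next lemma is a version of~\eqref{eqn:TN} for small exceptional sets. Its proof is in the spirit of the periodization method of~\cite{Naz}. As we recall it, that paper also has a sharper inequality of this type for $d=1$, without the factor $\log v$. No novelty is claimed for the lemma. It is proved here so that only~\eqref{eqn:TN} needs to be quoted.

\begin{lemma}
\label{lem:remez}
If $2\leq v\leq k/64$ and $\mu(B)\leq v$, then $\|T_B\|\leq1-e^{-Cv\log v}$.
\end{lemma}

\begin{proof}
We show that $\|p\|\leq e^{Cv\log v}\|p\one_{B^c}\|$ for every $p$ with at most $k$ terms. Put $n=\lfloor k/(4v)\rfloor$, so that $n\geq k/(8v)$ and $n|B|\leq1/4$. If $p$ has at most $2n$ terms, then $|p|^2\leq2n\|p\|^2$ everywhere, which gives $\|p\|^2\leq2\|p\one_{B^c}\|^2$.

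Suppose that $p$ has more terms. Take a chain of finite subgroups of $\T^d$, starting from $\{0\}$, each of index two in the next, whose union is the set of dyadic points. For a subgroup $H$, group the frequencies of $p$ according to the restriction of $e_\xi$ to $H$. Along the chain the number of classes at most doubles at each step, and eventually all classes are singletons. So some $H$ gives $m$ classes with $n/2<m\leq n$. Write $p=p_1+\dots+p_m$ accordingly.

For $h\in H$ we have $p(t+h)=\sum_ip_i(t)\chi_i(h)$, with distinct characters $\chi_i$ of $H$. On the coset $t+H$, the function $|p|^2$ thus has average $\sum_i|p_i(t)|^2$, and its maximum is at most $n$ times this average. Let $D$ be the set of $t$ for which at most a fraction $1/(2n)$ of $t+H$ lies in $B$. Markov's inequality gives $|D|\geq1/2$. For $t\in D$, at least half of the average comes from points outside $B$. Integrating over $D$ yields
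\[
\sum_i\int_D|p_i|^2\,dt\leq2\|p\one_{B^c}\|^2 .
\]
We have $|p_i|^2\leq4\int_D|p_i|^2dt$ on a set of measure at least $1/4$. If $p_i$ has at most $2s$ terms, then~\eqref{eqn:TN} gives $\|p_i\|^2\leq e^{Cs}\int_D|p_i|^2dt$.

At least half of the classes have at most $2k/m\leq32v$ terms. Hence for some $s\geq1$, at least $cn/\log v$ classes have between $s$ and $2s$ terms. Delete these classes from $p$ to obtain $p'$. By orthogonality and the triangle inequality,
\[
\|p-p'\|\leq e^{Cs}\|p\one_{B^c}\|,\qquad\|p'\one_{B^c}\|\leq e^{Cs}\|p\one_{B^c}\| .
\]
Repeat the step with $p'$ and the same $n$ and $B$, until at most $2n$ terms remain. Each step deletes at least $cns/\log v$ terms, so the values of $s$ add up to at most $Ck\log v/n\leq Cv\log v$. Summing the bounds on the deleted parts and on the remainder proves the claim.
\end{proof}

The total volume of the holes is too large for Lemma~\ref{lem:remez} to be applied directly, so the lemma has to be localized. Let $\kappa(s-t)=u_s^*u_t$. The function $|\kappa|$ is even and at most $1$, and $\int|\kappa|^2d\mu=1$. Let $\cK_B$ be the integral operator with kernel $\kappa(s-t)$ on $L^2(B,\mu)$. It has the same nonzero eigenvalues as $T_B$. Closeness of two points will be measured by the weight
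\[
g=\sum_{j\geq1}2^{-j}\big(|\kappa|^2\big)^{*j},
\]
where convolutions are taken with respect to $\mu$. This function is continuous and positive, and
\begin{equation}
\label{eqn:g}
\int g\,d\mu=1,\qquad|\kappa|^2\leq2g,\qquad|\kappa|^2*g\leq2g .
\end{equation}

Conjugating a resolvent by a weight is the method of Combes and Thomas~\cite{CT}. In its usual form, the admissible weights are limited by the spectral gap, which here is exponentially small. The following bisection argument admits the full weight $g^{1/2}$.

\begin{lemma}
\label{lem:weighted}
If $2\leq v\leq k/64$ and $\mu(D)\leq v$, then
\[
\big\|g^{1/2}(I-\cK_D)^{-1}g^{-1/2}\big\|\leq F(v):=\exp(Cv\log^2v).
\]
\end{lemma}

\begin{proof}
For $w\leq v$, let $\varphi(w)\geq0$ be the smallest number such that the norm in question is at most $e^{\varphi(w)}$ whenever $\mu(D)\leq w$. By~\eqref{eqn:g},
\begin{equation}
\label{eqn:hs}
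\|g^{1/2}\cK_Dg^{-1/2}\|_\HS^2=\int_D\!\int_D\frac{g(s)}{g(t)}|\kappa(s-t)|^2\,d\mu(s)\,d\mu(t)\leq2\mu(D).
\end{equation}
The Neumann series therefore gives $\varphi(w)\leq\log2$ for $w\leq1/8$.

For $w>1/8$, split $D$ into two parts of equal volume, with $g\geq m$ on the first and $g\leq m$ on the second, for some $m>0$. Let $W$ be multiplication by $(g/m)^{1/2}$. Write $\cK_D=\cK_0+\Gamma$, where $\cK_0$ is block diagonal and $\Gamma$ is block off-diagonal. If $s$ and $t$ lie in different parts, both $g(s)/m$ and $m/g(t)$ are at most $1+g(s)/g(t)$. Together with~\eqref{eqn:hs}, this shows that $W\Gamma$, $\Gamma W^{-1}$ and $W\Gamma W^{-1}$ all have norm at most $\sqrt{3w}$.

Put $R=(I-\cK_D)^{-1}$, $R_0=(I-\cK_0)^{-1}$ and $\tilde R_0=WR_0W^{-1}$. The identity $R=R_0+R_0\Gamma R_0+R_0\Gamma R\Gamma R_0$ gives
\[
WRW^{-1}=\tilde R_0+\tilde R_0(W\Gamma W^{-1})\tilde R_0+\tilde R_0(W\Gamma)\,R\,(\Gamma W^{-1})\tilde R_0 .
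\]
Here $\|\tilde R_0\|\leq e^{\varphi(w/2)}$. The factor $R$ on the right carries no weight, and Lemma~\ref{lem:remez}, with $\max(w,2)$ in place of $v$, bounds it. Hence
\[
\varphi(w)\leq2\varphi(w/2)+Cw\log(w+2).
\]
Iterating over $\mathcal{O}(\log v)$ levels gives $\varphi(v)\leq Cv\log^2v$.
\end{proof}

\begin{definition}
A point $s$ is \textit{$(\zeta,v)$-crowded} by $B$ if $\int_B\min(g(t-s),\zeta)\,d\mu(t)>\zeta v$.
\end{definition}

\begin{lemma}
\label{lem:scattered}
Let $\zeta>0$, $2\leq v\leq k/64$ and $F=F(v)$. Let $B$ be any measurable set, and let $B^\sharp$ be the set of points that are $(\zeta,v)$-crowded by $B$. Then
\[
n_+\Big(T_B,1-\frac1{2F}\Big)\leq Cv^2F^2\zeta\,\mu(B)+4\mu(B^\sharp).
\]
\end{lemma}

\begin{proof}
Let $\psi_1,\dots,\psi_n$ be orthonormal eigenfunctions of $\cK_B$ with eigenvalues $1-\theta_i$, where $0\leq\theta_i<1/(2F)\leq1/2$. Choose the versions for which
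\begin{equation}
\label{eqn:eig}
(1-\theta_i)\psi_i(s)=\int_B\kappa(s-t)\psi_i(t)\,d\mu(t),\qquad\forall s .
\end{equation}
Bessel's inequality gives $\sum_i|\psi_i(s)|^2\leq4$ everywhere. Since $n=\int_B\sum_i|\psi_i|^2d\mu$, it suffices to prove $\sum_i|\psi_i(s)|^2\leq Cv^2F^2\zeta$ for $s\notin B^\sharp$. By translation we may take $s=0$.

Put $D=B\cap\{g\geq\zeta\}$ and $D'=B\setminus D$. As $0$ is not crowded, $\mu(D)\leq v$ and $\int_{D'}g\,d\mu\leq\zeta v$. Let $h_i(t)=\int_{D'}\kappa(t-t')\psi_i(t')\,d\mu(t')$. Bessel's inequality and~\eqref{eqn:g} give
\[
\sum_i|h_i(0)|^2\leq\int_{D'}|\kappa|^2d\mu\leq2\zeta v,\qquad\sum_i\int g|h_i|^2d\mu\leq\int_{D'}|\kappa|^2*g\,d\mu\leq2\zeta v .
\]
On $D$, equation~\eqref{eqn:eig} reads $(I-\cK_D)\psi_i=\theta_i\psi_i+h_i$. Apply Lemma~\ref{lem:weighted}, and absorb the first term using $F\theta_i\leq1/2$. This yields
\[
\|g^{1/2}\psi_i\|_{L^2(D,\mu)}\leq2F\|g^{1/2}h_i\|_{L^2(D,\mu)} .
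\]
Finally,~\eqref{eqn:eig} and $|\kappa|^2\leq2g$ give
\[
|\psi_i(0)|\leq2\sqrt{2v}\,\|g^{1/2}\psi_i\|_{L^2(D,\mu)}+2|h_i(0)| .
\]
Squaring and summing over $i$ proves the claim.
\end{proof}

Compared with the trace bound, Lemma~\ref{lem:scattered} gains almost a factor $\zeta$, provided that $v\log^2v$ is small relative to $\log(1/\zeta)$ and that few points are crowded.

\subsubsection{From Random Samples to Scattered Holes}
\label{sec:random}

It remains to show that the holes of a random sample crowd few points. Let $\omega_K$ denote a Poisson process of intensity $K\mu$. It has $Kk$ points on average. The standard facts used below can be found in~\cite{LP}.

The first lemma turns a bound on a mean into an exponential tail bound at a slightly higher intensity. It is a Poisson variant of inequalities of Maurey~\cite{Mau} and Talagrand~\cite{Tal}, and it is used in the way sprinkling is used in percolation.

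\begin{lemma}
\label{lem:sprinkle}
Let $Z$ be a bounded measurable function of finite point sets such that $0\leq Z(\omega)-Z(\omega\cup\{t\})\leq1$. Then for $0<K<K'$ and $z\geq0$,
\[
\Pr\big(Z(\omega_{K'})\geq EZ(\omega_K)+z\big)\leq(K/K')^z .
\]
\end{lemma}

\begin{proof}
Put $\gamma=\log(K'/K)$. For $s\in[0,1]$, let $h_s(\omega)=E\exp(\gamma Z(\omega\cup\omega'_{(1-s)K'}))$, where $\omega'$ is an independent Poisson process. The ratio $\rho(t)=h_s(\omega)/h_s(\omega\cup\{t\})$ lies in $[1,K'/K]$. For bounded $f$, the derivative of $Ef(\omega_K)$ in $K$ is $E\int(f(\omega_K\cup\{t\})-f(\omega_K))\,d\mu(t)$. Therefore
\[
\frac{d}{ds}E\frac1{h_s(\omega_{sK})}=E\Big[\frac1{h_s(\omega_{sK})}\int\Big(K(\rho-1)-K'\big(1-\rho^{-1}\big)\Big)d\mu\Big].
\]
The integrand equals $(1-\rho^{-1})(K\rho-K')\leq0$. Comparing $s=0$ with $s=1$, and using Jensen's inequality, we obtain
\[
Ee^{\gamma Z(\omega_{K'})}\leq\big(Ee^{-\gamma Z(\omega_K)}\big)^{-1}\leq e^{\gamma EZ(\omega_K)}.
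\]
Markov's inequality concludes the proof.
\end{proof}

In the next two lemmas, $\delta$ is smaller than a suitable absolute constant and $L=\log(1/\delta)$. The counting by determinants in the following proof is familiar from online learning~\cite{APS}.

\begin{lemma}
\label{lem:volume}
Let $0<\eps\leq\delta$ and $1\leq Q\leq\min(K,\delta^{-1/8})$. Suppose that $\Pr(\alpha(0)>\delta^{2/3})\leq p$ for the process $\omega_K$. Let $B$ be the set of holes of $\omega_{K+2Q}$ at level $\delta^{1/8}$. Then for every fixed set $U$ with $\mu(U)\leq\delta^{-1/4}$, with probability at least $1-\delta^3$,
\[
\mu(B\cap U)\leq C\big(p\,\mu(U)+LK/Q^2\big).
\]
\end{lemma}

\begin{proof}
Obtain $\omega_{K+2Q}$ from $\omega_{K+Q}$ by letting new points arrive at rate $\mu$ during a time interval of length $Q$. Let $t_1,\dots,t_n$ be the new points that fall in $U$, in order of arrival, and let $V$ be the matrix with columns $u_{t_i}$. Except with probability $\delta^4$, the Poisson variable $n$ satisfies
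\[
n\leq2Q\mu(U)+4L\leq C\delta^{-3/8}.
\]
Condition on such points, and define
\[
Y(\omega)=\log\det\big(I+\delta^{-1/4}V^*A(\omega)V\big).
\]
By interlacing, adding a point to $\omega$ lowers $Y$ by an amount between $0$ and $\log(1+n\delta^{-1/4})\leq L$. By Hadamard's inequality,
\[
EY(\omega_K)\leq\sum_iE\log\big(1+\delta^{-1/4}\alpha(t_i)\big)\leq n\big(pL+\delta^{5/12}\big)\leq npL+1 .
\]
Apply Lemma~\ref{lem:sprinkle} to $Y/L$, noting that $\log(1+Q/K)\geq Q/(2K)$. Except with probability $\delta^4$,
\begin{equation}
\label{eqn:Y}
Y(\omega_{K+Q})/L\leq np+1+8LK/Q .
\end{equation}

Let $\alpha_i$ be the value of $\alpha(t_i)$ for the set $\omega_{K+Q}\cup\{t_1,\dots,t_{i-1}\}$. Call $t_i$ a \textit{hit} if $\alpha_i>\delta^{1/8}$, and let $h$ be the number of hits. Put $w=\eps\delta^{-1/4}\leq1$ and $S=S(\omega_{K+Q})$. Successive rank-one updates give
\begin{align*}
Y(\omega_{K+Q})&=\log\frac{\det(S+\eps I+wVV^*)}{\det(S+\eps I)}\\
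&=\sum_i\log\Big(1+w\,u_{t_i}^*\Big(S+\eps I+w\sum_{j<i}u_{t_j}u_{t_j}^*\Big)^{-1}u_{t_i}\Big)\geq\sum_i\log\big(1+\delta^{-1/4}\alpha_i\big).
\end{align*}
Each hit contributes at least $L/8$ to the last sum. By~\eqref{eqn:Y}, $h\leq C(pQ\mu(U)+LK/Q)$ except with probability $2\delta^4$.

Now condition on $\omega_{K+Q}$ only. Hits arrive at a rate $\beta(s)$ equal to the volume of the current holes in $U$, and this rate is always at least $\mu(B\cap U)$. The exponential martingale of this counting process gives
\[
E\exp\Big(-h+(1-e^{-1})\int_0^Q\beta(s)\,ds\Big)=1 .
\]
So $(1-e^{-1})Q\,\mu(B\cap U)\leq h+4L$ except with probability $\delta^4$. Combining this with the bound on $h$, and using $Q\leq K$, proves the lemma.
\end{proof}

The preceding lemmas now combine into one step of an iteration. Write $\bar\alpha(K,\eps)=E\alpha(0)=k^{-1}E\Tr A$ for the process $\omega_K$. This quantity decreases with $K$.

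\begin{lemma}
\label{lem:step}
There is an absolute constant $C_1$ such that the following holds for all large $k$. Suppose that $\delta\geq k^{-3}$, $0<\eps\leq\delta$, $C_1\log^2L\leq Q\leq\delta^{-1/8}$ and $Q\leq K\leq Q^2$. Then
\[
\bar\alpha(K,\eps)\leq\delta\quad\Longrightarrow\quad\bar\alpha(K+7Q,\eps\delta^3)\leq\delta^{21/20}.
\]
\end{lemma}

\begin{proof}
Put $\eta=\delta^{1/8}$ and $\zeta=\delta^{1/4}$. Let $\omega'$ and $\omega''$ be independent Poisson processes of intensities $(K+2Q)\mu$ and $3Q\mu$. Let $B'$, $B''$ and $B$ be the holes at level $\eta$ of $\omega'$, $\omega''$ and $\omega'\cup\omega''$. Then $B\subset B'\cap B''$, and Markov's inequality gives $E\mu(B)\leq k\delta^{7/8}$.

\textit{Local volume.} Fix $U$ with $\mu(U)\leq1/\zeta$. By Markov's inequality, Lemma~\ref{lem:volume} applies to $\omega'$ with $p=\delta^{1/3}$. Since $K\leq Q^2$, it gives $\mu(B'\cap U)\leq CL$ except with probability $\delta^3$.

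For the process $\omega_Q$, put $q=\alpha(0)/\eps=u_0^*(S+\eps I)^{-1}u_0$. We use a leave-one-out identity, as in~\cite{CLMMPS}. The Mecke and Sherman--Morrison formulas give
\[
Qk\,E\frac q{1+q}=E\Tr\big(S(S+\eps I)^{-1}\big)\leq k .
\]
Hence $\Pr(\alpha(0)>\delta^{2/3})\leq\Pr(q>1)\leq2/Q$. Conditionally on $\omega'$, apply Lemma~\ref{lem:volume} to $\omega''$ and the set $B'\cap U$, with $Q$ in place of $K$ and $p=2/Q$. We conclude that
\begin{equation}
\label{eqn:local}
\Pr\big(\mu(B\cap U)>w\big)\leq2\delta^3,\qquad w=CL/Q,
\end{equation}
where $C$ does not depend on $C_1$.

\textit{Crowded points.} Partition the torus into sets $U_1,U_2,\dots$ of volume $1/\zeta$, the last possibly smaller, in decreasing order of the values of $g$. Put $g_i=\sup_{U_i}\min(g,\zeta)$. Then $g_1\leq\zeta$, and $g_i\leq\zeta\int_{U_{i-1}}g\,d\mu$ for $i\geq2$. Thus $\sum_ig_i\leq2\zeta$, and
\[
\int_B\min(g,\zeta)\,d\mu\leq2\zeta w+\sum_ig_i\big(\mu(B\cap U_i)-w\big)_+ .
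\]
By~\eqref{eqn:local}, the last sum has expectation at most $4\delta^3$. Put $v=2w+2$. The origin is then $(\zeta,v)$-crowded by $B$ with probability at most $2\delta^3/\zeta\leq\delta^2$. Translation invariance gives $E\mu(B^\sharp)\leq k\delta^2$.

\textit{Eigenvalue count.} We have $v\leq2+CL/(C_1\log^2L)$. For $C_1$ large and $\delta$ small, it follows that $v\leq L\leq3\log k\leq k/64$ and $F(v)\leq\delta^{-1/100}$. With $\theta=1/(2F(v))$, Lemma~\ref{lem:scattered} gives
\[
k^{-1}E\,n_+(T_B,1-\theta)\leq CL^2\,\delta^{-1/50}\,\delta^{1/4}\,\delta^{7/8}+4\delta^2\leq\delta^{11/10}.
\]
Add a last independent Poisson process of intensity $2Q\mu$. It contains at least $k$ points, except with probability $e^{-ck}\leq\delta^2$. Since $c\,\eps\theta\eta\geq\eps\delta$ and $2e^{-c\theta/\eta}\leq\delta^2$, Lemma~\ref{lem:fresh} shows that the union of the three processes satisfies
\[
k^{-1}E\,n_-(S,\eps\delta)\leq\delta^{11/10}+2\delta^2 .
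\]
By~\eqref{eqn:soft}, $\bar\alpha(K+7Q,\eps\delta^3)\leq\delta^{11/10}+3\delta^2\leq\delta^{21/20}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Let $L_0$ be a large absolute integer, and for $j\geq0$ put
\[
L_j=(21/20)^jL_0,\quad\delta_j=e^{-L_j},\quad\eps_j=\delta_j^{60},\quad Q_j=L_0(j+1)^2,\quad K_j=L_0^2(j+1)^3 .
\]
These parameters satisfy the conditions of Lemma~\ref{lem:step} as long as $\delta_j\geq k^{-3}$. Moreover, $\eps_{j+1}=\eps_j\delta_j^3$ and $K_{j+1}\geq K_j+7Q_j$.

The process $\omega_{K_0}$ has at least $K_0k/2$ points except with probability $e^{-cK_0}$. By~\eqref{eqn:chernoff}, and by~\eqref{eqn:soft} with $z=1$,
\[
\bar\alpha(K_0,\eps_0)\leq2e^{-cL_0^2}+\eps_0\leq\delta_0 .
\]
Let $j_*$ be the first index with $\delta_{j_*}\leq k^{-3}$. Then $j_*\leq C\ell_k$, so $K_{j_*}\leq C\ell_k^3$. Lemma~\ref{lem:step} and induction give $\bar\alpha(K_j,\eps_j)\leq\delta_j$ for all $j\leq j_*$. By~\eqref{eqn:soft} and monotonicity, the process $\omega_{K_{j_*}}$ satisfies
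\[
E\,n_-(S,\eps_j)\leq2k\delta_j,\qquad0\leq j\leq j_* .
\]
If $\eps_{j+1}\leq z\leq\eps_j$ with $j<j_*$, then $\delta_j=\eps_{j+1}^{1/63}\leq z^{1/63}$. If $z\leq\eps_{j_*}$, we use $\delta_{j_*}\leq k^{-3}$. For $z\geq\eps_0$ the claimed bound is trivial. This proves the bound for the Poisson process.

With probability at least $1/2$, this process has at most $2K_{j_*}k$ points, and $n_-(S,z)$ does not increase when points are added. So the bound holds, with twice the constant, for $Kk$ independent uniform points, where $K=2K_{j_*}$.
\end{proof}

This completes the proof of Theorem~\ref{theo:stable}. Applying it with $r=4$ to the band of size $2k$ in Theorem~\ref{theo:opt}, with $\Lambda_0$ the $k$ frequencies of largest variance, gives the announced result.

\begin{theorem}
\label{theo:main}
There is an absolute constant $C$ such that the following holds. Let $x$ be any stationary Gaussian signal on $\T^d$, let $b\geq1$, and let $M\geq Cb\,k\,\ell_k^3$. Let $\Lambda$ be the $2k$ frequencies of largest variance, and let $\cE=\{\Tr G_\Lambda^{-4}\leq Ck\}$. Then $\Pr(\cE)\geq1-k^{-b}$, and
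\[
E\big[\|x-\Delta y\|^2\one_\cE\big]\leq E\big[\|x-\Delta_\Lambda y\|^2\one_\cE\big]\leq(1+Ck/M)\,\sigma_k^2 .
\]
\end{theorem}

The bound has the same form as for dense Gaussian matrices, and it does not depend on $d$, on $N$, or on the size of the leading variances. It also holds for each individual signal, if the decoder is randomized.

\begin{corollary}
Let $\Lambda_0\subset\Omega$ have $k$ elements, and let $b$ and $M$ be as in Theorem~\ref{theo:main}. There is a random band $\Lambda\supset\Lambda_0$ of size $2k$, independent of the points and with a law depending only on $\Lambda_0$, $\Omega$ and $M$, such that for every deterministic signal $x$,
\[
E\big[\|x-\Delta_\Lambda y\|^2\one_\cE\big]\leq(1+Ck/M)\sum_{\xi\notin\Lambda_0}|a_\xi|^2 .
\]
Here again $\cE=\{\Tr G_\Lambda^{-4}\leq Ck\}$ has probability at least $1-k^{-b}$.
\end{corollary}

\begin{proof}
For fixed $\Lambda$, the left side is a Hermitian quadratic form in $x$. Translating all the points preserves their law and the event $\cE$. The form is therefore translation invariant, so it equals $\sum_\xi|a_\xi|^2\rho(\Lambda,\xi)$, with $\rho(\Lambda,\xi)=0$ for $\xi\in\Lambda$. By Theorem~\ref{theo:opt}, for every probability vector $\lambda$ on $\Omega\setminus\Lambda_0$ there is an admissible $\Lambda$ with $\sum_\xi\lambda_\xi\rho(\Lambda,\xi)\leq1+Ck/M$. The minimax theorem for finite games gives a random $\Lambda$ with $E\rho(\Lambda,\xi)\leq1+Ck/M$ for all $\xi$. The bound on $\Pr(\cE)$ holds for each $\Lambda$ by Theorem~\ref{theo:stable}.
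\end{proof}

By even extension, the corollary also covers the cosine basis on a cube, with $2^dk$ in place of $k$. This is the continuous counterpart of the DCT subsampling simulated in~\cite{YS}.

\section{Model Selection from Random Samples with GMMs}
\label{sec:gmm}

Suppose now that $x$ follows one of $J$ known stationary Gaussian distributions, with an unknown index. The $j$-th distribution has its own best $k$-term linear approximation error $\sigma_{k,j}^2$, and its own band $\Lambda_j$ of the $2k$ frequencies of largest variance. This section shows that for polynomially many components, the unknown index costs only constant factors.

\subsection{Piecewise Linear Decoder}

The decoder compares the models in pairs, following the principle of Goldenshluger and Lepski~\cite{GL}. For all $j$ and $l$, it computes the linear estimate $\tilde x_{jl}=\Delta_{\Lambda_j\cup\Lambda_l}y$. It then selects the model whose estimate changes least when another band is added:
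\begin{equation}
\label{eqn:select}
D_j=\max_l\|\tilde x_{jj}-\tilde x_{jl}\|,\qquad\tilde\jmath\in\arg\min_jD_j,\qquad\tilde x=\tilde x_{\tilde\jmath\tilde\jmath}.
\end{equation}
Neither the mixing weights nor any separation between the components is needed.

\subsection{Reconstruction Error of the Selected Model}

\begin{theorem}
For every $b\geq1$ there is a constant $C_b$ with the following property. If $J\leq k^b$ and $M\geq C_bk\,\ell_k^3$, there is an event $\cE$, determined by the sampling positions and of probability at least $1-k^{-b}$, such that for every $j$, and for $x$ drawn from the $j$-th distribution,
\[
E\big[\|x-\tilde x\|^2\one_\cE\big]\leq C_b\,\sigma_{k,j}^2 .
\]
\end{theorem}

\begin{proof}
Let $\cE$ be the event that $\Tr G_{\Lambda_j\cup\Lambda_l}^{-4}\leq Ck$ for all $j$ and $l$. There are at most $k^{2b}$ such bands, each of size between $2k$ and $4k$. Theorem~\ref{theo:stable}, with $3b$ in place of $b$, gives $\Pr(\cE)\geq1-k^{-b}$.

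Fix the true index $j$, and put $\tau=\sigma_{k,j}^2$ and $\rho=\max_l\|x-\tilde x_{jl}\|$. Then $D_{\tilde\jmath}\leq D_j\leq2\rho$. Since $\tilde x_{j\tilde\jmath}=\tilde x_{\tilde\jmath j}$, the rule~\eqref{eqn:select} gives
\[
\|x-\tilde x\|\leq\|x-\tilde x_{j\tilde\jmath}\|+D_{\tilde\jmath}\leq3\rho .
\]
Let $z_l$ be the error in the coefficients of $\tilde x_{jl}$ on $\Lambda_j\cup\Lambda_l$. Then
\[
\rho^2\leq\sum_{\xi\notin\Lambda_j}|a_\xi|^2+\max_l\|z_l\|^2,
\]
and the first term has expectation at most $\tau$.

Fix positions in $\cE$. Let $R$ be the $M\times M$ covariance matrix of the samples of $\sum_{\xi\notin\Lambda_j}a_\xi e_\xi$. For $\Lambda=\Lambda_j\cup\Lambda_l$, put $P=M^{-1}G_\Lambda^{-1}\Phi_\Lambda^*$, so that $PP^*=G_\Lambda^{-1}/M$. The vector $z_l$ is centered Gaussian, with covariance at most $PRP^*$. On $\cE$ we have $\|G_\Lambda^{-1}\|_\HS\leq C\sqrt k$ and $\|G_\Lambda^{-1}\|\leq Ck^{1/4}$. Hence
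\[
\Tr(PRP^*)\leq C\sqrt k\,\|R\|_\HS/M,\qquad\|PRP^*\|\leq Ck^{1/4}\|R\|_\HS/M .
\]
Gaussian concentration of $\|z_l\|$ and a union bound over $l$ now give
\[
E_x\max_l\|z_l\|^2\leq C\big(\sqrt k+k^{1/4}\log(2J)\big)\frac{\|R\|_\HS}M\leq C_b\sqrt k\,\frac{\|R\|_\HS}M .
\]
The entries of $R$ are $\sum_{\xi\notin\Lambda_j}\lambda_\xi e_\xi(t_m-t_{m'})$, where $\lambda_\xi$ are the variances of the $j$-th model. Averaging over the positions,
\[
E\|R\|_\HS^2\leq M\tau^2+M^2\sum_{\xi\notin\Lambda_j}\lambda_\xi^2\leq2M^2\tau^2/k .
\]
Thus $E[\rho^2\one_\cE]\leq C_b\tau$, which proves the theorem.
\end{proof}

\section{Conclusion}

SCS with independent uniform samples has been analyzed for stationary signals with arbitrary spectra. With $\mathcal{O}(k(\log\log k)^3)$ samples the sampling matrix may be badly conditioned, but with high probability it is trace stable on any given band of $k$ frequencies, in any dimension. This suffices to reach the best $k$-term linear approximation error within a factor $1+\mathcal{O}(k/M)$ for a single Gaussian model, and within a constant factor for GMMs with polynomially many components. The results give a theoretical counterpart to the similar performance of subsampling and Gaussian sensing observed in~\cite{YS}. They are asymptotic, and no attempt has been made to optimize the constants.

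Several questions remain open. The main one is whether $\mathcal{O}(k)$ samples suffice, since the proof given here spends new samples at each of $\mathcal{O}(\log\log k)$ stages. A second is whether the event $\cE$ can be removed from the error bounds. A third concerns finite grids, where Theorem~\ref{theo:stable} is false in general, but may hold for grids of prime size.

\end{document}
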